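# A sharp lower bound for one minus the projection correlation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask what a projection correlation close to one implies. Suppose that $X\in\mathbb R^p$, with $p\ge2$, has a distribution that dominates a multiple of the uniform distribution on a ball, and let $Y\in\mathbb R^q$ be arbitrary. We bound $\varepsilon=1-\{\mathrm{PC}(X,Y)\}^2$ from below by the distance between $X$ and a similarity transform of $Y$, measured on any bounded range of $X$. The bound needs no moment conditions, and its constant does not depend on $q$. The distance is at most of order $\varepsilon^{1/2}$ when $q=p$. When $q>p$, it is at most of order $\varepsilon^{1/3}$ if $p=2$, $\{\varepsilon/\log(1/\varepsilon)\}^{1/4}$ if $p=3$, and $\varepsilon^{1/4}$ if $p\ge4$. All four rates are attained, for instance with normal $X$. For continuous scalar $X$ the conclusion fails, even if monotone transformations are allowed: as $q$ grows, the projection correlation can approach one while the direction of $Y$ is pure noise.

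*Some key words:* Angle; Dependence measure; Projection correlation; Similarity transformation; Stability.

## 1. INTRODUCTION

Consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. Zhu et al. (2017) introduced the projection correlation $\mathrm{PC}(X,Y)$ as an index of dependence that needs no moment conditions. Their Proposition 1 places it in $[0,1]$ and shows that it is unchanged by similarities, that is, by translation, rescaling and orthogonal transformation of either vector. We determine, under a mild condition on $X$ alone, how far the inequality $\mathrm{PC}\le1$ can be sharpened, and we show that the invariance cannot be extended.

Later work has concentrated on values near zero. Liu et al. (2022) noted that a zero value implies independence only under further conditions, as is known for Hoeffding's coefficient (Yanagimoto, 1970; Even-Zohar, 2020). Kim et al. (2020) studied related projection averages, and Xu & Zhu (2022) obtained separation rates for the test. We know of no earlier analysis of projection correlations near one.

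The closest result concerns the distance correlation, which equals one only for vectors related by a similarity (Székely et al., 2007). Móri & Székely (2019) proposed this property as an axiom for dependence measures. Neither paper gives a rate. In geometry, Reshetnyak (1994) and Friesecke et al. (2002) proved stability theorems for nearly conformal and nearly isometric maps. These concern weakly differentiable maps between spaces of equal dimension, whereas our $Y$ need not be a function of $X$. A square-root loss in passing from distances to positions is familiar from Alestalo et al. (2001).

Our main difficulty is that the projection correlation compares angles only after double centring, and only up to an unknown factor. If $q$ is unrestricted, the centring can hide a large discrepancy, and for scalar $X$ it does. For $p\ge2$ we exclude this by a rank argument that compares the angles seen from two different vertices. The special rates for $p=2$ and $p=3$ come from nearly collinear triples.

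## 2. PROJECTION CORRELATION NEAR ONE

### 2.1. Motivation

Let $Z_i=(X_i,Y_i)$ be independent copies of $(X,Y)$. Write $a_{klr}\in[0,\pi]$ for the angle between $X_k-X_r$ and $X_l-X_r$, taken to be zero if either vector vanishes. We call $Z_r$ the vertex. Put
$$A_{123}=a_{123}-E(a_{123}\mid Z_1,Z_3)-E(a_{123}\mid Z_2,Z_3)+E(a_{123}\mid Z_3),$$
and define $b_{klr}$ and $B_{123}$ from $Y$ in the same way. Formula (3) of Zhu et al. (2017) gives
$$\{\mathrm{PC}(X,Y)\}^2=\frac{E(A_{123}B_{123})}{\|A\|_2\|B\|_2},$$
where $\|\cdot\|_2$ is the $L^2$ norm and the ratio is zero if its denominator vanishes. Throughout, $\varepsilon$ denotes one minus this ratio.

The equality case is elementary, and parallels that of the distance correlation.

**PROPOSITION 1.** *Suppose that neither $X$ nor $Y$ has an atom. Then $\mathrm{PC}(X,Y)=1$ if and only if one of the following holds:*

(i) *$Y=T(X)$ almost surely, for a similarity $T$ from the affine hull of the support of $X$ into $\mathbb R^q$;*

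(ii) *$X$ and $Y$ are concentrated on lines, and their coordinates along these lines are almost surely in a strictly monotone relation.*

To anticipate the rates, bend the support of $X$ by an amount $\sigma$ in a new direction. A typical angle changes by order $\sigma^2$, but an angle of size $t\ge\sigma$ changes by order $\sigma^2/t$. Angles below $t$ have probability of order $t^{p-1}$. This suggests that $\varepsilon$ has order $\sigma^4\int_\sigma^1t^{p-4}\,dt$, which is the order of $\varphi_p(\sigma)$, where
$$\varphi_2(t)=t^3,\qquad \varphi_3(t)=t^4\log(2/t),\qquad \varphi_p(t)=t^4\quad(p\ge4).$$
We show that no departure from similarity is cheaper.

### 2.2. The lower bound

Let $\mathbb B$ be the open unit ball of $\mathbb R^p$.

*Condition 1.* We have $p\ge2$, and for some $\gamma>0$, $\mathrm{pr}(X\in E)\ge\gamma\,\mathrm{vol}(E)/\mathrm{vol}(\mathbb B)$ for all Borel sets $E\subset\mathbb B$.

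After translation and rescaling, this covers every $X$ of dimension at least two with a density that is continuous and positive at some point. Appending zeros to $Y$ changes no angle, so we may assume that $q\ge p$. For a similarity $T$ of $\mathbb R^q$, write
$$TY=(X+V,\,N)\in\mathbb R^p\times\mathbb R^{q-p}.$$
Thus $V$ is the error within the space of $X$, and $N$ is the error normal to it.

**THEOREM 1.** *Under Condition 1, for every $q\ge p$ and every random vector $Y\in\mathbb R^q$ there is a similarity $T$ such that, for all $R\ge1$,*
$$1-\{\mathrm{PC}(X,Y)\}^2\ \ge\ C^{-1}E\Big(\big[\min(\|V\|,1)^2+\varphi_p\{\min(\|N\|,1)\}\big]I(\|X\|\le R)\Big),\tag{1}$$
*where $C<\infty$ depends only on $p$, $\gamma$ and $R$.*

The proof uses compactness and gives no numerical value for $C$. Markov's inequality yields the following rates.

**COROLLARY 1.** *Fix $X$ satisfying Condition 1. For any sequence of vectors $Y$, of any dimensions $q\ge p$, with $0<\varepsilon\to0$, there are similarities $T$ such that*
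$$\|TY-(X,0)\|=\begin{cases}O_p(\varepsilon^{1/2}),& q=p,\\ O_p(\varepsilon^{1/3}),& p=2,\\ O_p[\{\varepsilon/\log(1/\varepsilon)\}^{1/4}],& p=3,\\ O_p(\varepsilon^{1/4}),& p\ge4.\end{cases}$$

Theorem 1 also settles the question of invariance. Suppose that Condition 1 holds and that a measurable map $g$ satisfies $\mathrm{PC}\{g(X),Y\}=\mathrm{PC}(X,Y)$ for all $Y$. Taking $Y=X$ shows that $g(X)$ is almost surely a similarity transform of $X$.

## 3. EXAMPLES

The first two examples attain the rates.

**THEOREM 2.** *Let $X$ satisfy Condition 1 and have a density bounded by a multiple of $(1+\|x\|)^{-2p}$. For a unit vector $u$, put*
$$Y_\sigma=(X,\sigma\|X\|)\in\mathbb R^{p+1},\qquad Y'_\sigma=X+\sigma\|X\|u\in\mathbb R^p.$$
*As $\sigma\to0$, $\varepsilon=O\{\varphi_p(\sigma)\}$ for $Y_\sigma$ and $\varepsilon=O(\sigma^2)$ for $Y'_\sigma$. In both cases there is $\eta>0$ such that, for all small $\sigma$ and every similarity $T$,*
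$$\mathrm{pr}\{\|TY-(X,0)\|>\eta\sigma,\ X\in\mathbb B\}\ge\gamma/2.\tag{2}$$

Hence (1) becomes false if either $t^2$ or $\varphi_p(t)$ is replaced by a nondecreasing function whose ratio to it is unbounded as $t\to0$.

The next examples concern the dimension of $X$.

**THEOREM 3.** *There is an absolute constant $C$ with the following properties.*

(i) *Let $X$ be scalar with continuous distribution function $F$. Let $S$ be independent of $X$ and uniform on the unit sphere of $\mathbb R^q$, and put $Y=M^{F(X)}S$. If $q$ is large and $M\ge M_0(q)$, then $\varepsilon\le C/q$, although $\mathrm{pr}(|a_{123}-b_{123}|>1)\ge1/2$.*

(ii) *Let $X$ and $W$ be independent standard normal vectors of dimensions $p$ and $p^4$, and put $Y=(X,W/p)$. Then $\varepsilon\le C/p$, although $X$ accounts for only a fraction $1/(p+1)$ of the total variance of $Y$.*

In (i), no strictly monotone $g$ and similarities $T$ can give $\|TY-(g(X),0)\|\to0$ in probability, because the angles would then agree in the limit. Stability that is uniform in $q$ therefore holds for a bivariate normal $X$ and fails for a univariate one. Part (ii) shows that a value near one can be misleading when $p$ grows, even for jointly normal vectors.

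## APPENDIX

### *Proof of Proposition 1*

For a kernel $D$, let $\square D=D_{kl}-D_{k'l}-D_{kl'}+D_{k'l'}$. Suppose that $A=cB$ for some $c\ge0$. For almost every vertex $(x,y)$, the kernel $D=cb-a$ satisfies $\square D=0$ almost surely. By continuity this holds at all points of the support with $X\ne x$ and $Y\ne y$. Since $D$ is symmetric and vanishes on the diagonal, taking $(k',l')=(l,k)$ gives $D=0$. The angles of a triangle sum to $\pi$, so $c=1$. In particular $A\neq0$, and likewise $B\ne0$. Thus $\mathrm{PC}=1$ if and only if $a=b$ almost surely, which is true under (i) or (ii).

Conversely, take an infinite sample that is dense in the support and in which all corresponding angles agree. If the $X_i$ are collinear, so are the $Y_i$, in the same order, and (ii) follows. Otherwise, $\|Y_i-Y_j\|/\|X_i-X_j\|$ is the same for the three sides of any nondegenerate triangle. Any two pairs are linked by a chain of such triangles, so the ratio is constant, and (i) follows. $\square$

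### *Preliminaries for Theorem 1*

The expectation in (1) is at most two, so we may assume that $\varepsilon$ is below a small constant depending on $p$ and $\gamma$. Let $\mu$ be the law of $(X,Y)$. Let $\nu$ be the law under which $X$ is uniform on $\mathbb B$ and $Y$ has the same conditional law given $X$. Then $\nu\le\mu/\gamma$.

Put $c=\|A\|_2/\|B\|_2$, so that $\|cB-A\|_2^2=2\varepsilon\|A\|_2^2$. For a given vertex, double centring is the orthogonal projection that removes kernels of the form $\alpha_k+\alpha'_l$, which we call additive. Hence $\|B\|_2\le\pi$, and $\|A\|_2^2$ is at least $\gamma^3$ times its positive value for the uniform law. Therefore $c\ge c_0(p,\gamma)>0$.

For each vertex, double centring under $\nu$ gives
$$D_{klr}=cb_{klr}-a_{klr}=f_{kr}+f_{lr}+e_{klr},\tag{A1}$$
where $f_{kr}=E_\nu(D_{klr}\mid Z_k,Z_r)-E_\nu(D_{klr}\mid Z_r)/2$. Let $\mathcal E(z)=E_\nu(e_{123}^2\mid Z_3=z)$, which is defined for every $z$. The projection property gives
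$$\int\mathcal E\,d\mu+\int\mathcal E\,d\nu\le C\varepsilon.\tag{A2}$$
We also have
$$2f_{1r}=(D-e)_{12r}+(D-e)_{13r}-(D-e)_{23r}.\tag{A3}$$

In the rest of the proof, draws are independent with law $\nu$ unless stated otherwise. Limits refer to sequences of laws with $p$ and $\gamma$ fixed and $q$ arbitrary, and we suppress the sequence index. In arguments by contradiction we pass to subsequences freely. Given $T$, we identify $Y$ with $TY$ and put
$$\rho=\min(1,\|V\|+\|N\|^2).$$
The values of $V$ and $N$ at a fixed point $z=(x,y)$ are denoted by $v$ and $n$.

If $\rho=O_p(\kappa)$ with $\kappa\to0$, squared distances in $X$ and in $Y$ differ by $O_p(\kappa)$. Uniform triangles are almost surely nondegenerate, so $b-a=O_p(\kappa)$.

### *Removing the centring*

**LEMMA A1.** *Fix $m\ge2$ and $\tau\in(0,1)$. Consider two sequences of vertices whose $X$-components converge to distinct points $x$ and $x'$, and sets $E$ with $\liminf\nu(E)>0$. Along a subsequence, for each sufficiently small $\delta>0$, the following event has probability eventually bounded away from zero:*

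(i) *the draws $Z_1,\dots,Z_m,Z'_1,\dots,Z'_m$ all lie in $E$;*

(ii) *the angle $a_{kl}$ between $X_k$ and $X'_l$ at the first vertex is within $\tau\delta$ of $\delta|k-l|$, for all $k,l$;*

(iii) *the matrix $(a'_{kl})$ of angles at the second vertex is constant up to $O(\delta)$ and additive up to $O(\delta^2)$.*

*The constants in* (iii) *do not depend on $\delta$.*

*Proof.* The densities of the measures $\nu(E\cap\{X\in\cdot\})$ are uniformly bounded, so they have a nonzero weak-star limit $w$ along a subsequence. By polar integration about $x$, there is a line through $x$, not containing $x'$, that carries two density points $x+du$ and $x+d'u$ of $\{w>0\}$, where $\|u\|=1$ and $0<d<d'$.

Let $u_k=u\cos k\delta+u^\perp\sin k\delta$, where $u^\perp$ is a unit vector orthogonal to $u$. For small $\delta$, each ball of radius $\tau d\delta/4$ about $x+du_k$ or $x+d'u_l$ has positive $w$-mass. Require $X_k$ and $X'_l$ to lie in these balls, with all draws in $E$. This event has a positive limiting probability, and it eventually implies (ii). The points $x'$, $x+du$ and $x+d'u$ are not collinear, so Taylor's theorem gives (iii). $\square$

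We use this together with the fact that $H=(|k-l|)_{k,l\le m}$ is nonsingular. Its determinant is $(-1)^{m-1}(m-1)2^{m-2}$.

**LEMMA A2.** *Suppose that either*

(i) *$\varepsilon\to0$ and $\kappa=1$; or*

(ii) *$\kappa\to0$, $\varepsilon^{1/2}=o(\kappa)$, $c-1=O(\kappa)$ and $b-a=O_p(\kappa)$.*

*Then $c-1=o(\kappa)$ and $b-a=o_p(\kappa)$.*

*Proof.* First, $\mathrm{pr}(Y_1=Y_2)\to0$. Otherwise (A2) provides vertices $z=(x,y)$ with $\mathcal E(z)\to0$ and with $\nu(E)$ bounded below, where $E=\{Y=y\}$. On $E$ we have $b=0$, so by (A1) the matrix $(a_{kl})$ is within $o_p(1)$ of a matrix of rank at most two. This contradicts Lemma A1 with $m=3$, small $\tau$ and any second vertex.

Put $g=f/c$, so that
$$b_{klr}=a_{klr}/c+g_{kr}+g_{lr}+e_{klr}/c.\tag{A4}$$
In case (i), $g$ is bounded, and we set $s_{kl}=\sin(g_{kr}+g_{lr})$. In case (ii), $g=O_p(\kappa)$ by (A3), and we set $s_{kl}=(g_{kr}+g_{lr})/\kappa$. We claim that $s_{kk}=o_p(1)$.

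Suppose instead that $\mathrm{pr}(|s_{kk}|>\eta)>\eta$ for some fixed $\eta>0$. Draw a second vertex $Z_{r'}$, and mark quantities at that vertex by primes. Given $Z_k$, the distances from $Y_k$ to $Y_r$ and to $Y_{r'}$ are independent and identically distributed. Hence
$$\mathrm{pr}(\|Y_k-Y_{r'}\|\le\|Y_k-Y_r\|\mid Z_k,Z_r)\ge\eta/2$$
outside an event of probability at most $\eta/2$.

By Fubini's theorem and (A2), we can therefore fix vertices $z=(x,y)$ and $z'=(x',y')$, and sets $E$ with $\nu(E)$ bounded below, with the following properties. The points $x$ and $x'$ converge to distinct limits, and $\mathcal E(z)+\mathcal E(z')=o(\kappa^2)$. On $E$ we have $Y_k\notin\{y,y'\}$ and
$$|s_{kk}|>\eta,\qquad \lambda_k=\frac{\|Y_k-y'\|}{\|Y_k-y\|}\le1,\qquad |g_k|+|g'_k|\le C\kappa.$$

Let $m=2p+9$. Choose $\theta>0$ such that every matrix within $2\theta$ of $H$, entrywise, is nonsingular. Divide the range of $g_k/\kappa$ into finitely many short intervals, and shrink $E$ to the most probable one. In this way we can arrange that $|s_{kl}/s_0-1|\le\tau$ on $E\times E$, for some $|s_0|>\eta$. If $\tau$ is small enough in terms of $m$ and $\theta$, then on the event of Lemma A1,
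$$\max_{k,l}\big|a_{kl}s_{kl}/(\delta s_0)-H_{kl}\big|\le\theta.\tag{A5}$$
Here and below, $k$ indexes the first $m$ draws and $l$ the other $m$.

The kernel $(Y_k-y)^{\mathrm T}(Y_l-y)-(Y_k-y')^{\mathrm T}(Y_l-y')$ is additive. Rescaling its rows and columns gives
$$\operatorname{rank}\big(\cos b_{kl}-\lambda_k\lambda_l\cos b'_{kl}\big)\le2,\tag{A6}$$
whatever the value of $q$.

In case (i), (A4) gives
$$c\cos b_{kl}=c\cos(g_k+g_l)-a_{kl}s_{kl}+O(\delta^2)+o_p(1).$$
Up to the same errors, $c\cos b'_{kl}$ is $c$ times the cosine of an additive matrix. Such a cosine has rank at most two.

In case (ii), let $\beta=(1/c-1)/\kappa$, which is bounded. Then
$$\kappa^{-1}\cos b_{kl}=\kappa^{-1}\cos a_{kl}-a_{kl}s_{kl}+O(\delta^2)+o_p(1),$$
$$\kappa^{-1}\cos b'_{kl}=\kappa^{-1}\cos a'_{kl}-\beta a'_{kl}\sin a'_{kl}-\kappa^{-1}(g'_k+g'_l)\sin a'_{kl}+o_p(1).$$
The matrices $(\cos a_{kl})$ and $(\cos a'_{kl})$ have rank at most $p$. Both $a'\sin a'$ and $\sin a'$ are additive up to $O(\delta^2)$. The two terms containing them therefore have ranks at most two and four, up to that error.

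In either case, (A6) shows that $(a_{kl}s_{kl})$ is within $O(\delta^2)+o_p(1)$ of a matrix of rank at most $2p+8<m$. For small fixed $\delta$ this contradicts (A5), which proves the claim.

In case (ii), the claim says that $g=o_p(\kappa)$. In case (i), it says that the distance from $g$ to the multiples of $\pi/2$ is $o_p(1)$. Suppose that a nonzero multiple $j\pi/2$ retains positive probability. We can then choose vertices with $\mathcal E\to0$, and sets of probability bounded below on which $g\to j\pi/2$, $Y\ne y$, and all angles $a$ are below $c_0/2$. For three draws from such a set, (A4) puts all three angles $b$ within $1/2+o_p(1)$ of $j\pi$. This is impossible, because the angles between three unit vectors are nonnegative and sum to at most $2\pi$.

Thus $g=o_p(\kappa)$ in both cases, and $b=a/c+o_p(\kappa)$. Summing over the three angles of a triangle gives $c-1=o(\kappa)$, and the lemma follows. $\square$

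### *From angles to positions*

The next lemma is a standard trilateration argument; see Arias-Castro et al. (2020).

**LEMMA A3.** *If $0<\kappa\le1$ and $b-a=o_p(\kappa)$, there are similarities for which $\rho=o_p(\kappa)$.*

*Proof.* By Fubini's theorem, fix $z_0,\dots,z_p$ with three properties. The $x_i$ span a simplex of volume bounded below. Corresponding angles among these points differ by $o(\kappa)$. Those in triangles formed with one new draw differ by $o_p(\kappa)$.

Rescale so that $\|y_0-y_1\|=\|x_0-x_1\|$. By the sine rule, all corresponding distances then differ by $o(\kappa)$ or $o_p(\kappa)$, respectively. A rigid motion places each $y_i$ in $\mathbb R^p\times\{0\}$, within $o(\kappa)$ of $(x_i,0)$. Subtracting the equations $\|Y-y_i\|^2=\|X-x_i\|^2+o_p(\kappa)$ from one another gives $V=o_p(\kappa)$. Any one of them then gives $\|N\|^2=o_p(\kappa)$. $\square$

**LEMMA A4.** *There is $\tau=\tau(p,R)>0$ such that, if $|c-1|\le t$ and $\nu(\rho>t)\le\tau$, then*
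$$\rho(z)^2\le\tau^{-2}t^2+\tau^{-1}\mathcal E(z)\qquad\text{for all $z=(x,y)$ with }\|x\|\le R.$$

*Proof.* Otherwise there is a sequence of laws and vertices such that, with $\rho_0=\rho(z)>0$,
$$c-1=o(\rho_0),\qquad \rho=o_p(\rho_0),\qquad \mathcal E(z)=o(\rho_0^2).$$
In particular $\square D=o_p(\rho_0)$. We may assume that $x\to x_*$.

Suppose first that $\rho_0$ is bounded below. Then $(x+v,\|n\|)$ tends to infinity or to a point $y_*\ne(x_*,0)$ of $\mathbb R^{p+1}$. Hence $D$ converges in probability to $b_*-a_*$, the difference between the angles that $X_k$ and $X_l$ subtend at $y_*$ and at $x_*$. Here $b_*=0$ if the limit is infinite. As in Proposition 1, $\square(b_*-a_*)=0$ forces $b_*=a_*$. This excludes the infinite limit. It also places $y_*$ on every line in $\mathbb R^p$ through $x_*$ that meets $\mathbb B$. So $y_*=(x_*,0)$, a contradiction.

Suppose next that $\rho_0\to0$ and $(v,\|n\|^2)/\rho_0\to(v_*,s_*)\ne0$. Since $N_k^{\mathrm T}n=o_p(\rho_0)$,
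$$(Y_k-y)^{\mathrm T}(Y_l-y)=(X_k-x-v)^{\mathrm T}(X_l-x-v)+\|n\|^2+o_p(\rho_0),$$
and this also holds for $k=l$. With $d_k=\|X_k-x_*\|$, it follows that $D/\rho_0$ converges in probability to
$$h=\partial_{v_*}a_*+s_*\,\frac{(d_k^{-2}+d_l^{-2})\cos a_*-2/(d_kd_l)}{2\sin a_*},$$
where the derivative is taken in the position of the vertex.

The kernel $h$ is continuous at pairs not collinear with $x_*$, and $\square h=0$ there. Fixing $k'$ and $l'$ in general position shows that $h$ extends continuously to pairs on a common ray from $x_*$. Approach such a pair with $d_k\neq d_l$. The first term of $h$ stays bounded and the fraction diverges, so $s_*=0$.

Now choose the ray not parallel to $v_*$. Let the difference between the directions of $X_k$ and $X_l$ vanish along a unit vector $u$ orthogonal to the ray, with $u^{\mathrm T}v_*\ne0$. The first term tends to $(d_l^{-1}-d_k^{-1})u^{\mathrm T}v_*$. This changes sign with $u$, contradicting continuity. $\square$

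**LEMMA A5.** *For small $\varepsilon$, $|c-1|\le C\varepsilon^{1/2}$, and some similarity satisfies $E_\nu\rho^2\le C\varepsilon$.*

*Proof.* Let $\kappa=\min(|c-1|,1)+\inf_T(E_\nu\rho^2)^{1/2}$. Suppose that $\kappa>0$ and $\varepsilon^{1/2}=o(\kappa)$ along a sequence. Then $\varepsilon\to0$, so $\kappa\to0$ by Lemmas A2(i) and A3. Nearly optimal similarities give $\rho=O_p(\kappa)$, and hence $b-a=O_p(\kappa)$.

Lemmas A2(ii) and A3 now give $c-1=o(\kappa)$, together with new similarities for which $\rho=o_p(\kappa)$. Lemma A4, with $R=1$ and a suitable $t=o(\kappa)$, and (A2) give $E_\nu\rho^2=o(\kappa^2)$. This contradicts the definition of $\kappa$. Therefore $\kappa\le C\varepsilon^{1/2}$, which proves the lemma for $\varepsilon>0$.

If $\varepsilon=0$, a minimizing sequence satisfies $TY\to(X,0)$ in $\nu$-probability. Its scale factors converge to a positive limit and its translations are bounded, so a subsequence converges to a similarity with $E_\nu\rho^2=0$. $\square$

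Lemmas A4 and A5, Markov's inequality and (A2) give
$$E_\mu\{\rho^2I(\|X\|\le R)\}\le C\varepsilon.\tag{A7}$$
This proves Theorem 1 when $p\ge4$, when $q=p$, and when $\varepsilon=0$.

### *Nearly collinear triples*

Now let $p\in\{2,3\}$ and $0<\varepsilon\to0$. Put $\sigma=\varepsilon^{1/3}$ if $p=2$, and $\sigma=\{\varepsilon/\log(1/\varepsilon)\}^{1/4}$ if $p=3$, so that $\varphi_p(\sigma)\asymp\varepsilon$. Call a sequence of similarities *adapted* if $\rho=O_p(\varepsilon^{1/2})$ and $NI(X\in\mathbb B')=O_p(\sigma)$ for some fixed ball $\mathbb B'\subset\mathbb B$.

Write $\|u\wedge u'\|^2=\|u\|^2\|u'\|^2-(u^{\mathrm T}u')^2$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. Expanding both sides shows that, on $\mathbb R^p\times\mathbb R^{q-p}$,
$$\|(w,m)\wedge(w',m')\|^2=\|w\wedge w'\|^2+\|wm'^{\mathrm T}-w'm^{\mathrm T}\|_{\mathrm F}^2+\|m\wedge m'\|^2.\tag{A8}$$

**LEMMA A6.** *Some subsequence admits adapted similarities.*

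*Proof.* Start with the similarities of Lemma A5. Then $V$, $\|N\|^2$ and, by (A3), $f$ are $O_p(\varepsilon^{1/2})$. We show that $N$ is nearly affine by testing it along random lines, an idea from property testing (Rubinfeld & Sudan, 1996).

Let $h$ be the distance from $X_3$ to the line through $X_1$ and $X_2$. Choose $t$ such that
$$E_\nu\{e_{123}^2\,(h/t)\,I(h\le2t)\}\le C\sigma^4t^{p-3}.\tag{A9}$$
For $p=2$, take $t=\sigma$. For $p=3$, the weights $(h/t)I(h\le2t)$ sum to at most four over dyadic $t$, so by (A2) some dyadic $t\in[\varepsilon^{1/4},\varepsilon^{1/8}]$ works. In both cases, eventually,
$$\sigma\le t,\qquad\varepsilon^{1/2}\le\sigma^2/t,\qquad t\varepsilon^{1/4}\le\sigma.$$

Define an interpolation $Z_3$ of $Z_1$ and $Z_2$ as follows. Take independent $s$ and $\xi$, uniform on $(0,1)$ and on $\mathbb B$. Put
$$X_3=(1-t)\{(1-s)X_1+sX_2\}+t\xi\in\mathbb B,$$
and draw $Y_3$ from its conditional law given $X_3$. Conditioning on $s$ and $\xi$ shows that the laws of $(Z_1,Z_3)$ and $(Z_2,Z_3)$ are contiguous to $\nu\otimes\nu$. The bounds on $V$, $N$ and $f$ therefore persist.

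Given $X_1$ and $X_2$, the density of $X_3$ is at most $Ct^{1-p}/\|X_1-X_2\|$. Moreover $h\le2t$ and $t/h=O_p(1)$. So (A9) gives $e_{123}=O_p(\sigma^2/t)$ for the interpolated triple, and (A1) gives $b_{123}-a_{123}=O_p(\sigma^2/t)$.

The $X$-triangle has area $O(t)$, and its sides are bounded away from zero in probability. The areas of the $Y$-triangle and of the $(X+V)$-triangle both differ from its area by $O_p(\sigma^2/t)$. Their squares therefore differ from each other by $O_p(\sigma^2)$. Apply (A8) with
$$(w,m)=Y_2-Y_1,\qquad (w',m')=Y_3-(1-s)Y_1-sY_2.$$
Since $1/\|w\|=O_p(1)$, $w'=O_p(t)$ and $m=O_p(\varepsilon^{1/4})$, we obtain
$$N_3=(1-s)N_1+sN_2+O_p(\sigma).\tag{A10}$$

Now take fresh draws $Z_0,\dots,Z_p$. Interpolate $Z_0$ and $Z_1$, then interpolate the result and $Z_2$, and so on, ending at a point $Z_*$. By contiguity, (A10) applies at each step. Thus, for random convex weights $\omega_i$,
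$$X_*=\sum\omega_iX_i+O(t),\qquad N_*=\sum\omega_iN_i+O_p(\sigma).$$
The affine map $\Lambda(x)=Lx+l_0$ with $\Lambda(X_i)=N_i$ has $\|L\|+\|l_0\|=O_p(\varepsilon^{1/4})$. Hence $N_*-\Lambda(X_*)=O_p(\sigma)$.

By tightness, $E\Psi\{\|N_*-\Lambda(X_*)\|/\sigma\}$ is bounded for some nonnegative $\Psi$ increasing to infinity. Fix values of $Z_0,\dots,Z_p$ for which the conditional expectation is bounded, $\|L\|+\|l_0\|=O(\varepsilon^{1/4})$, and, along a subsequence, the $X_i$ converge to affinely independent points.

Given the vectors $\xi$, the map from the $p$ values of $s$ to $X_*$ converges in $C^1$, uniformly in those vectors. Its limit is a diffeomorphism from the open cube onto an open simplex. The conditional density of $X_*$ is therefore eventually bounded below on a fixed ball $\mathbb B'$. Consequently $\{N-\Lambda(X)\}I(X\in\mathbb B')=O_p(\sigma)$ under $\nu$.

Finally, subtract $(0,l_0)$ from $Y$ and apply the orthogonal matrix
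$$\exp\begin{pmatrix}0&L^{\mathrm T}\\-L&0\end{pmatrix}.$$
This changes $V$ by $O_p(\varepsilon^{1/2})$ and replaces $N$ by $N-\Lambda(X)+O_p(\varepsilon^{1/2})$. The new similarities are adapted. $\square$

**LEMMA A7.** *For adapted similarities and each fixed $R$, the expectation in* (1) *is $O(\varepsilon)$.*

*Proof.* By Lemma A4, (A7) holds for adapted similarities. In view of (A2), it suffices to show that eventually, for all $z$ with $\|x\|\le R$,
$$\varphi_p\{\min(\|n\|,1)\}\le C\{\varepsilon+\rho(z)^2+\mathcal E(z)\}.$$
Suppose not. Then there are vertices for which $\varepsilon+\rho(z)^2+\mathcal E(z)=o(\omega^2)$, where $\omega^2$ is the left-hand side. It follows that $n\to0$, $v=o(\omega)$ and $\sigma=o(\|n\|)$. At these vertices $D=o_p(\omega)$, so $f=o_p(\omega)$ by (A3).

Call a draw good if $\|V\|+|f|\le\omega$ and $\|N\|\le(\sigma\|n\|)^{1/2}$. The probability that a draw has $X\in\mathbb B'$ and is not good tends to zero.

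We may assume that $x$ converges. Choose a spherical cap $\Omega$ and disjoint compact intervals $J_1,J_2\subset(0,\infty)$ such that the sets $K_i=\{x+du:d\in J_i,\,u\in\Omega\}$ eventually lie in $\mathbb B'$. For $t\le1$, the event $\{X_1\in K_1,\,X_2\in K_2,\,a_{12}\le t\}$ has probability of order $t^{p-1}$. Its conditional probability given either draw is $O(t^{p-1})$. Its probability therefore remains of order $t^{p-1}$, uniformly in $t$, when both draws are required to be good.

Take $t=\|n\|$ if $p=2$, and any $t\in[\|n\|,\|n\|^{1/2}]$ if $p=3$. On the event just described, let $w_i=X_i+V_i-x-v$. The angle $\tilde a$ between $w_1$ and $w_2$ equals $a_{12}+O(\omega)=O(t)$. Also $\|Y_i-y\|^2=\|w_i\|^2+O(\|n\|^2)$, and
$$\|w_1(N_2-n)^{\mathrm T}-w_2(N_1-n)^{\mathrm T}\|_{\mathrm F}=\|w_1-w_2\|\,\|n\|+o(\|n\|).$$
The lengths $\|w_1\|$, $\|w_2\|$ and $\|w_1-w_2\|$ are bounded above and away from zero. Let $\eta$ denote small positive constants. Since $\tilde a\to0$, (A8) gives
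$$\sin^2b_{12}\ge\sin^2\tilde a+\eta\|n\|^2,$$
and so $|b_{12}-\tilde a|\ge\eta\|n\|^2/t$. Because $\omega=o(\|n\|^2/t)$ uniformly in the chosen range, (A1) yields
$$\mathrm{pr}(|e_{12}|\ge\eta\|n\|^2/t)\ge\eta t^{p-1}.$$
For $p=2$ this gives $\mathcal E(z)\ge\eta\|n\|^3$. For $p=3$, integrating the tail bound over the range of $t$ gives $\mathcal E(z)\ge\eta\|n\|^4\log(1/\|n\|)$. Both contradict $\mathcal E(z)=o(\omega^2)$. $\square$

### *Proof of Theorem 1*

Only $p\in\{2,3\}$ with $\varepsilon>0$ remains. If no constant worked for $R=1$, there would be a sequence along which the infimum over $T$ of the expectation in (1), divided by $\varepsilon$, diverges. Then $\varepsilon\to0$, contradicting Lemmas A6 and A7.

Choose $T$ to satisfy (1) with $R=1$. By Markov's inequality, these similarities are adapted along every sequence with $0<\varepsilon\to0$, with $\mathbb B'=\mathbb B$. By Lemma A7 they satisfy (1) for every $R$. $\square$

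### *Proof of Theorem 2*

Double centring is a contraction, so
$$\varepsilon\le2\|A-B\|_2^2/\|A\|_2^2\le2E(a-b)^2/\|A\|_2^2.\tag{A11}$$
For $Y'_\sigma$, each difference $X_k-X_r$ is turned by at most $\arcsin\sigma$, so $\varepsilon=O(\sigma^2)$.

For $Y_\sigma$, put $s_k=(\|X_k\|-\|X_r\|)/\|X_k-X_r\|\in[-1,1]$. Then
$$\cos b=\frac{\cos a+\sigma^2s_ks_l}{\{(1+\sigma^2s_k^2)(1+\sigma^2s_l^2)\}^{1/2}}.$$
Hence $|\cos b-\cos a|\le2\sigma^2$, and $|b-a|\le C\sigma^2/(\sigma+\sin a)$. The direction of $X-x$ has density at most $C(1+\|x\|)^{p-1}$ on the sphere, and $E\|X\|^{p-1}<\infty$. Thus $\mathrm{pr}(\sin a\le t)\le Ct^{p-1}$, and
$$E(a-b)^2\le C\sigma^4\Big\{1+\int_0^1\frac{t^{p-1}}{(\sigma+t)^3}\,dt\Big\}=O\{\varphi_p(\sigma)\}.$$

For (2), let $\sigma,\eta\le1/4$, and suppose that $\|TY-(x,0)\|\le\eta\sigma$ on at least half of $\mathbb B$. This set contains two points at distance at least $1/2$, so $T^{-1}$ has scale factor at most three. Then $\|x\|$ is within $3\eta$ of an affine function on half of $\mathbb B$.

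If this were possible for arbitrarily small $\eta$, the affine functions would have bounded coefficients, and a limit of them would equal $\|x\|$ on a set of positive volume. That is impossible for $p\ge2$. Condition 1 now gives (2). $\square$

### *Proof of Theorem 3*

For (i), let $I_k=I(X_k<X_3)$, so that $a_{123}=\pi(I_1+I_2-2I_1I_2)$. As $M\to\infty$, the direction of $Y_k-Y_3$ tends to $-S_3$ if $I_k=1$ and to $S_k$ otherwise. The limit of $b_{123}$ is therefore zero if $I_1I_2=1$. Otherwise, with probability $2/3$, it is the angle between two independent uniform directions.

That angle has mean squared deviation at most $\pi^2/(4q)$ from $\pi/2$. Thus, for large $M$, $b_{123}$ is within $Cq^{-1/2}$ of $\pi(1-I_1I_2)/2$ in $L^2$. Double centring gives $\|4B-A\|_2\le Cq^{-1/2}$, while $\|A\|_2^2=2\pi^2/15$. The first inequality in (A11), with $4B$ in place of $B$, gives $\varepsilon\le C/q$. The assertion about the angles follows because $a_{123}\in\{0,\pi\}$.

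For (ii), we use an expansion of the kind developed for the distance covariance by Zhu et al. (2020). For a centred normal vector with covariance matrix $\Sigma$, put
$$G_{ij}=X_i^{\mathrm T}X_j/\operatorname{tr}\Sigma-I(i=j)\quad(i,j\le3),\qquad \omega^2=\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2.$$
Then $\|G_{12}\|_2=\omega$ and $E\|G\|_{\mathrm F}^4\le C\omega^4$. Taylor expansion at the equilateral triangle gives
$$a_{123}=\pi/3-3^{-1/2}G_{12}+\ell+O(\|G\|_{\mathrm F}^2),$$
where $\ell$ is linear in $G_{11},G_{22},G_{33},G_{13}$ and $G_{23}$. The remainder bound holds globally because angles are bounded. Double centring removes $\pi/3+\ell$, so the angle in $L^2$ between $A$ and $-X_1^{\mathrm T}X_2$ is $O(\omega)$.

For both $X$ and $Y$ we have $\omega\le p^{-1/2}$. The correlation between $X_1^{\mathrm T}X_2$ and $Y_1^{\mathrm T}Y_2$ is $\{p/(p+1)\}^{1/2}$. The angle in $L^2$ between $A$ and $B$ is therefore $O(p^{-1/2})$, and $\varepsilon=O(1/p)$. The total variance of $Y$ is $p+p^2$. $\square$
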